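\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\softmax}{\operatorname{softmax}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Muon without gradient dominance:\\ Exponential convergence of the Hamiltonian flow on analytic losses}
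\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous-time limit of Muon with momentum is a damped Hamiltonian probability flow. Mustafi, Mukherjee and Sriperumbudur proved that its $\eps$-regularized version converges exponentially under a Polyak--\L ojasiewicz (PL) inequality and three further hypotheses, at a rate that vanishes as $\eps\downarrow0$. We first remove the three further hypotheses and obtain an explicit rate that stays positive down to $\eps=0$, where the flow is a differential inclusion. We then show that the unregularized flow does not need the PL inequality. For any real-analytic loss, along every bounded finite-particle trajectory, the loss converges to a critical value and the gradient converges to zero exponentially fast. For softmax-routed transformer mixtures of experts, the exponent can be taken to be the damping times a constant that depends only on the architecture and the sample size, and not on the data or the conditioning. The result extends to arbitrary laws with a nondegenerate Gram matrix. In the absence of spurious critical points, we also obtain global bounds for every $\eps\ge0$ and for the discrete Muon iteration. The proof pairs the momentum with a Lipschitz vector field that satisfies an approximate Euler identity, with constants that are uniform over subanalytic families. Examples show that exponential convergence can fail when $\eps>0$, when the loss is only $C^\infty$, and when the Gram matrix degenerates.
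\end{abstract}

\section{Introduction}

Training losses of neural networks are nonconvex, and their critical points are often degenerate. For gradient flow and heavy-ball flow, degeneracy slows convergence: on the loss $\theta^4$ both converge only polynomially. Exponential rates for nonconvex losses are therefore usually proved under a gradient-dominance condition such as the Polyak--\L ojasiewicz (PL) inequality, which excludes this behavior by assumption and is hard to check for a given architecture.

The Muon optimizer of \citet{jordan} moves each weight matrix along the polar factor of its momentum, so it does not slow down when the gradient becomes small. \citet{mms} derived its continuous-time and mean-field limits for objectives $J(\rho)=R(\int F\dd\rho)$. They smooth the polar map at a scale $\eps>0$ and show that the limit is a damped Hamiltonian flow, whose kinetic energy is a smoothed nuclear norm. Their convergence theorem \citep[Theorem~3]{mms} gives exponential decay of the objective gap under a PL inequality, an upper gradient bound, a bounded-momentum coercivity condition and a curvature condition. With the constants supplied there, the rate is $O(\eps)$. It therefore gives no information about the unregularized, or \emph{hard}, flow. The authors single out the verification or replacement of the PL and upper-gradient conditions for transformers as their most important open problem.

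This leads to the question studied here: \textit{\textbf{Does the hard Muon flow converge exponentially, and does it need gradient dominance to do so?}}

We begin by keeping the PL inequality. Theorem~\ref{thm:PL} drops the other three hypotheses and gives a rate that improves as $\eps\downarrow0$. Our main result, Theorem~\ref{thm:main}, then drops the PL inequality: every bounded finite-particle trajectory of hard Muon on a real-analytic loss approaches a critical value exponentially fast. No convexity, nondegeneracy of the Hessian, isolation of critical points or rank condition on the momentum is required. Moreover, a single exponent serves a whole subanalytic family of losses. For transformer mixtures of experts this gives one exponent for all training sets of a given size (Theorem~\ref{thm:moe}). If there are no spurious critical points, Theorem~\ref{thm:global} gives convergence to the minimum with constants that are uniform in the trajectory and in $\eps$, and it also covers the discrete iteration.

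The mechanism is a virial identity. Suppose that $f$ is positive definite and homogeneous of degree $k$. Differentiating $\ip{\theta}{P}$, where $P$ is the momentum, and using Euler's identity $\ip{\nabla f(\theta)}{\theta}=kf(\theta)$ shows that on average a fraction $k/(k+1)$ of the energy is kinetic. Hard Muon dissipates energy at a rate equal to the damping times the kinetic energy, so the energy decays exponentially however large $k$ is. For a general loss we replace $\theta/k$ by a Lipschitz vector field $\zeta$ for which $\ip{\nabla f}{\zeta}$ is comparable to the objective gap. We construct $\zeta$ on finite sets by differentiating Puiseux curves, and pass to the whole region by the finiteness principle of \citet{fs}.

The closest antecedent of this argument is the Hamiltonian descent of \citet{maddison}. They correct the energy by a multiple of $\ip{\theta-\theta_\star}{P}$ and obtain linear rates on convex functions with degenerate minima, when the kinetic energy is adapted to the convex conjugate of the loss. Our Lyapunov function is a nonconvex version of theirs. The correction $\ip{\nabla f}{P}$, used by \citet{mms} and in Theorem~\ref{thm:PL}, is classical for the heavy ball \citep{hj}. Hamiltonian descriptions of Lion and Muon with a norm as kinetic energy appear in \citet{lion} and \citet{chenmuon}.

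Among recent results, \citet{liu} prove sublinear rates for the smoothed momentum flow, and compare it with the hard flow on finite horizons on which the momentum has full rank. \citet{beretti} find the sharp local rate of Newton--Schulz Muon at minimizers with positive definite Hessian. Discrete Muon-type methods have been analyzed under star-convexity \citep{kovalev} and under PL conditions \citep{qian}. For Adam, \citet{bai} study degenerate polynomial losses, and \citet{huffman} obtain mean-field rates that are exponential at nondegenerate minima and can be algebraic at degenerate ones. We know of no earlier exponential rate for the Muon flow with momentum on general analytic losses.

\section{Hamiltonian probability dynamics for regularized and hard Muon}

We work in the product-space setting of \citet{mms}. Let $\Theta=\prod_j\R^{m_j\times n_j}$ be a finite product of matrix spaces with Frobenius pairing $\ip{\cdot}{\cdot}$ and norm $|\cdot|$, and let $q=\sum_j\min(m_j,n_j)$. For $p\in\Theta$, let $s_1(p),\dots,s_q(p)$ be the singular values of all its blocks. For $\eps\ge0$ set
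\[
\Psi_\eps(p)=\sum_{i=1}^q\Big(\sqrt{s_i(p)^2+\eps^2}-\eps\Big),\qquad
d_\eps(p)=\sum_{i=1}^q\frac{s_i(p)^2}{\sqrt{s_i(p)^2+\eps^2}},
\]
with $0/0=0$. The function $\Psi_\eps$ is convex. For $\eps>0$ its gradient is the map $\Orth_\eps$ that replaces each singular value $s$ by $s/\sqrt{s^2+\eps^2}$. For $\eps=0$ it is the nuclear norm, and
\[
\partial\Psi_0(p)=\{v:\ \max_is_i(v)\le1,\ \ip vp=\Psi_0(p)\}
\]
contains the blockwise polar factor $\Orth(p)$. In all cases, $\ip vp=d_\eps(p)$ for $v\in\partial\Psi_\eps(p)$.

Let $\cH$ be a real Hilbert space, let $F:\Theta\to\cH$ and $R:\cH\to\R$, and put $J(\rho)=R(\int F\dd\rho)$.

\begin{asu}[Basic smoothness]\label{ass:smooth}
The maps $F$ and $R$ are $C^1$, with $\|DF\|\le M_D$, $\Lip(DF)\le L_D$, $\|\nabla R\|\le M_R$ and $\Lip(\nabla R)\le L_R$. We write $M=M_DM_R$ and $L=M_RL_D+M_D^2L_R$.
\end{asu}

Fix a damping $\gamma>0$. A \emph{Muon flow} is a random process $(\theta_t,P_t)_{t\ge0}$ in $\Theta\times\Theta$, with locally absolutely continuous paths and $\E(|\theta_0|+|P_0|)<\infty$, such that almost surely, for almost every $t$,
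\begin{equation}\label{eq:flow}
\dot\theta_t=-V_t,\qquad V_t\in\partial\Psi_\eps(P_t),\qquad \dot P_t=\gamma(a_t-P_t).
\end{equation}
Here $a_t=DF(\theta_t)^*\nabla R(m_t)$ is the force, and $m_t=\E F(\theta_t)$. We write $\rho_t=\Law(\theta_t)$.

For $\eps>0$, \eqref{eq:flow} is the characteristic system of the McKean--Vlasov equation of \citet{mms}. For $\eps=0$ we call it the \emph{hard} flow. By the superposition principle \citep{ac}, their subsequential limits as $\eps\downarrow0$ are laws of hard flows on the time intervals on which they are defined. Hard flows need not be unique, and our results hold for all of them.

If the probability space is $\{1,\dots,N\}$ with the uniform measure, then \eqref{eq:flow} is the \emph{$N$-particle system}. Its loss and force are
\[
J_N(\theta_1,\dots,\theta_N)=R\Big(\frac1N\sum_{i=1}^NF(\theta_i)\Big),\qquad a_i=N\nabla_{\theta_i}J_N .
\]
The second formula defines the $N$-particle system for any $J_N:\Theta^N\to\R$ with locally Lipschitz gradient, and we allow this generality. Throughout, we write
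\[
K_t=\E\Psi_\eps(P_t),\qquad D_t=\E d_\eps(P_t),\qquad A_t=\E|a_t|^2 .
\]

\begin{proposition}[Dissipation and kinetic estimates for all $\eps\ge0$]\label{prop:kin}
For $p\in\Theta$ and $v\in\partial\Psi_\eps(p)$, we have $|v|\le\sqrt q$, $\Psi_\eps(p)\le d_\eps(p)\le2\Psi_\eps(p)$, and
\begin{equation}\label{eq:p}
|p|\le d_\eps(p)+\sqrt{\eps d_\eps(p)},\qquad |p|\le\Psi_\eps(p)+\sqrt{2\eps\Psi_\eps(p)} .
\end{equation}
Along a Muon flow under Assumption~\ref{ass:smooth}, and along an $N$-particle trajectory, for almost every $t$,
\begin{gather}
\max\big\{\E[|V_t||P_t|],\ \E|V_t|\,\E|P_t|\big\}\le\sqrt q\,D_t,\label{eq:cheb}\\
\frac{\dd}{\dd t}\big(K_t+\gamma J(\rho_t)\big)=-\gamma D_t.\label{eq:diss}
\end{gather}
\end{proposition}

For $\eps>0$, identity \eqref{eq:diss} is due to \citet{mms}. Estimate \eqref{eq:cheb} takes the place of the Lipschitz constant $1/\eps$ of $\Orth_\eps$ in their analysis. All proofs are in the Appendix.

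\section{Convergence under gradient dominance, uniformly in the regularization}

Let $J_\star$ be the infimum of $J$ over laws with finite first moment.

\begin{theorem}[Exponential convergence from the PL inequality alone]\label{thm:PL}
Let Assumption~\ref{ass:smooth} hold, with $J_\star>-\infty$, and let $\eps\ge0$. For a Muon flow, put $U_t=J(\rho_t)-J_\star$ and $H_t=K_t+\gamma U_t$. If $A_t\ge2\lambda U_t$ for all $t$, where $0<\lambda\le L$, then
\[
\gamma\big(J(\rho_t)-J_\star\big)\le H_t\le3H_0\exp\Big(-\frac{\lambda\gamma\,t}{2\sqrt q\,L+2\gamma M+\gamma\eps}\Big).
\]
\end{theorem}

The condition $\lambda\le L$ is automatic unless $U_t\equiv0$, because smoothness implies $A_t\le2LU_t$.

\begin{remark}[Comparison of rates]
Theorem~3 of \citet{mms} also uses an upper-gradient constant $\Lambda$, a curvature constant, and a coercivity constant $\kappa_K$. For momenta bounded by $B_P$ they take $\kappa_K=\eps^2(B_P^2+\eps^2)^{-3/2}$. Their rate is less than
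\[
2\lambda\sqrt{\gamma\kappa_K/\Lambda}\le2\lambda\eps\sqrt{\gamma/(\Lambda B_P^3)} .
\]
Theorem~\ref{thm:PL} gains a factor of order $1/\eps$, includes $\eps=0$, and needs only a first moment of the initial momentum.
\end{remark}

\section{Lipschitz Euler fields}

We now prepare the removal of the PL inequality. A set or function is \emph{globally subanalytic} if it is definable in the o-minimal structure $\R_{\mathrm{an}}$. This means that it is described by a first-order formula built from polynomial inequalities and from restrictions of real-analytic functions to compact cubes \citep{vdd,vdm}.

Let $g:\R^d\times\R^n\to\R$ be globally subanalytic, and let $\cQ\subset\R^n$ be compact. We say that a $C^1$ function $f:\R^n\to\R$ is \emph{modelled on $g$ over $\cQ$} if every point of $\cQ$ has a neighborhood on which $f=g(w,\cdot)$ for some $w\in\R^d$. The parameter $w$ may depend on the point.

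Every real-analytic $f$ has such a model: take $d=0$, let $g=f$ on a cube containing $\cQ$ in its interior, and let $g=0$ elsewhere. Every semialgebraic $C^1$ function is its own model. The purpose of the parameter $w$ is to let one $g$ describe many losses.

\begin{proposition}[Euler fields with a uniform Lipschitz constant]\label{prop:euler}
For every globally subanalytic $g$ there is $\ell=\ell(g)\ge1$ with the following property. Let $f$ be modelled on $g$ over a compact set $\cQ$, let $c\in\R$, and let $\eta>0$. Then there are $\tau>0$ and a map
\[
\zeta:\{x\in\cQ:\ |f(x)-c|\le\tau\}\to\R^n
\]
such that $|\zeta|\le\eta$, $\Lip(\zeta)\le\ell$, and
\begin{equation}\label{eq:euler}
\ip{\nabla f(x)}{\zeta(x)}\in[1,\ell]\cdot\big(f(x)-c\big)\quad\text{for all $x$ in the domain of $\zeta$.}
\end{equation}
Here $[1,\ell]\cdot u=\{su:1\le s\le\ell\}$.
\end{proposition}

\begin{remark}[Why the Lipschitz bound is the issue]
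Away from critical points, the field $(f-c)\nabla f/|\nabla f|^2$ satisfies \eqref{eq:euler}. This is the observation behind invexity \citep{hanson}. That field fails to be Lipschitz already for $f=x_1^2+x_2^4$ and $c=0$, where a good choice is $(x_1/2,x_2/4)$. Our construction applies the curve-selection argument behind the inequality $|x||\nabla f(x)|\gtrsim|f(x)-f(0)|$ of \citet{bl} to $2^n$ curves at once. Lipschitz vector fields adapted to subanalytic sets also arise in the theory of Lipschitz stratifications \citep{parusinski}, which we do not use.
\end{remark}

\section{Convergence without gradient dominance}

We treat finite systems and general laws together. In both cases the objective has the form $J(\rho_t)=f(x_t)$ for a finite-dimensional state $x_t$.

\begin{asu}[Subanalytic loss and bounded state]\label{ass:tame}
One of the following holds.
\begin{itemize}
\item[(A)] \emph{Finitely many particles.} The flow is an $N$-particle trajectory, $f=J_N$ has a locally Lipschitz gradient, and $x_t=(\theta_{1,t},\dots,\theta_{N,t})\in\Theta^N\cong\R^n$.
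\item[(B)] \emph{Arbitrary law.} Assumption~\ref{ass:smooth} holds with $\cH=\R^n$, and $f=R$, $x_t=m_t$. The Gram matrix $G_t=\E[DF(\theta_t)DF(\theta_t)^*]$ satisfies $G_t\succeq\nu I$ for all $t$, for some $\nu>0$.
\end{itemize}
In addition, $x_t$ stays in a compact set $\cQ$ over which $f$ is modelled on a globally subanalytic function $g$.
\end{asu}

For an analytic $J_N$, case (A) asks only that the parameters stay bounded. By \eqref{eq:diss}, this is automatic if $J_N$ is coercive.

\begin{theorem}[Exponential convergence of hard Muon]\label{thm:main}
Let $\eps=0$ and let Assumption~\ref{ass:tame} hold. Then $J(\rho_t)$ converges to a critical value $J_\infty$ of $f$, and
\[
|J(\rho_t)-J_\infty|+K_t+A_t=O\big(e^{-\kappa\gamma t}\big)\qquad\text{as }t\to\infty .
\]
The constant $\kappa>0$ depends only on $(g,q,N)$ in case (A), and only on $(g,q,M_D^2/\nu)$ in case (B).
\end{theorem}

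\begin{remark}[What is uniform]
For a given model $g$, the constant $\kappa$ does not depend on $f$, $\cQ$, $\gamma$, or the solution of the inclusion. In particular it stays fixed when the Hessian degenerates within the family. The implied constant in $O(\cdot)$ does depend on the trajectory, which may spend a long time near a higher critical level. The proof does not compute $\kappa$, and we do not claim that $x_t$ itself converges.
\end{remark}

In case (A), a critical point with zero momentum is a stationary solution. Convergence of all trajectories to the minimum therefore requires that there be no spurious critical points. The next theorem shows that this qualitative condition suffices for a quantitative bound.

\begin{theorem}[Global bounds without spurious critical points]\label{thm:global}
Fix the data $f,\cQ,\Theta$ of Assumption~\ref{ass:tame}, together with $N$ in case (A) or $M_D,L_D,\nu$ in case (B). Put $f_\star=\min_\cQ f$, and suppose that $\nabla f\ne0$ on $\cQ\cap\{f>f_\star\}$. There are constants $b\ge1$ and $\eta>0$, depending only on these data, such that the following hold for every $\gamma>0$. Write $H=K+\gamma(f-f_\star)$ and $\alpha_0=\gamma/(8(b+\gamma\eta))$.
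\begin{itemize}
\item[(i)] For every $\eps\ge0$, every flow satisfying Assumption~\ref{ass:tame}, every $\alpha\in(0,\alpha_0]$ and every $t\ge0$,
\[
\gamma\big(J(\rho_t)-f_\star\big)\le H_t\le3H_0e^{-\alpha t}+2\gamma\eta^2\alpha\eps .
\]
\item[(ii)] In case (A), let $0<h\le1/\gamma$ and consider the Muon iteration
\[
P_i^{k+1}=(1-\gamma h)P_i^k+\gamma h\,a_i(x^k),\qquad \theta_i^{k+1}=\theta_i^k-h\Orth(P_i^{k+1}).
\]
If $x^k=(\theta_i^k)_{i\le N}$ stays in $\cQ$, then $H_k\le3H_0(1-\alpha_0h)^k+ch$. The constant $c$ is independent of $h$, $k$ and the initial condition.
\end{itemize}
\end{theorem}

Thus the regularized flow decays exponentially until the gap is of order $\eps$. Taking $\alpha=(\log t)/t$ for large $t$ shows that it converges to $f_\star$. The discrete hard iteration decays geometrically until the gap is of order $h$, which is consistent with the residual floor in the experiments of \citet{mms}.

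\section{Transformer mixture-of-experts optimization}

Consider the softmax-routed model of \citet{mms}. A particle $\theta=(\omega,\phi)$ consists of expert matrices $\omega=(W_Q,W_K,W_V,W_O,W_1,W_2)$ and router matrices $\phi$. On an input sequence $X$, the expert output and the model output at token $j$ are
\begin{gather*}
\psi_\omega(X)=R_{\mathrm{out}}\Big[\sigma\Big(\softmax\Big(\frac{XW_Q(XW_K)^\top}{\sqrt{d_k}}\Big)XW_VW_OW_1\Big)W_2\Big],\\
M_N(X)_j=\frac{\sum_{i=1}^Ne^{s_{\phi_i}(X)_j}\,\psi_{\omega_i}(X)_j}{\sum_{i=1}^Ne^{s_{\phi_i}(X)_j}} .
\end{gather*}
Here $R_{\mathrm{out}}$ is a fixed linear map, $\sigma$ is the activation and $s_\phi$ is the router score. Let $J_N$ be the average token-level cross-entropy of $M_N$ on $S$ training sequences, plus a penalty $\frac{\varrho}{N}\sum_i|\theta_i|^2$ with $\varrho\ge0$.

Call a function \emph{elementary} if it is computed from its arguments and real constants by a fixed finite sequence of the operations $+,-,\times,/,\exp,\log$, in which denominators never vanish and logarithms always have positive arguments. Examples are $\tanh$, the sigmoid, softplus, SiLU, the $\tanh$ form of GELU, and networks built from them.

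\begin{theorem}[One exponent for all training sets]\label{thm:moe}
Suppose that $\sigma$ and $(\phi,X)\mapsto s_\phi(X)$ are elementary. There is $\kappa>0$, depending only on the architecture (including $N$) and on $S$, with the following property. For every training set, every $\varrho\ge0$ and every $\gamma>0$, each hard Muon trajectory with bounded parameters satisfies
\[
|J_N(x_t)-J_\infty|+|\nabla J_N(x_t)|^2=O\big(e^{-\kappa\gamma t}\big)
\]
for some critical value $J_\infty$ of $J_N$. If $\varrho>0$, every trajectory has bounded parameters.
\end{theorem}

For the hard finite-particle flow, this removes the PL and upper-gradient hypothesis (T5) of \citet{mms}, with a critical value in place of the global minimum. The proof uses only that the loss is elementary in the parameters and the data. It therefore applies equally to deep and multi-head models.

\section{Exact rates and counterexamples}

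\begin{proposition}[Exact rate on homogeneous losses]\label{prop:exact}
Let $N=1$ and $\eps=0$. Let $f$ be a homogeneous polynomial of degree $k\ge2$ that is positive away from the origin, and put $H_t=K_t+\gamma f(\theta_t)$. If $H_0>0$, then $e^{\gamma kt/(k+1)}H_t$ converges to a positive finite limit.
\end{proposition}

Every positive definite quadratic thus has the exact energy rate $2\gamma/3$, whatever its condition number. In particular, the exponential form and the linear dependence on $\gamma$ in Theorem~\ref{thm:main} cannot be improved. The next result shows that three of its hypotheses cannot be dropped.

\begin{proposition}[Failure of exponential convergence]\label{prop:counter}
Fix $\gamma>0$.
\begin{itemize}
\item[(i)] \emph{Regularization.} Let $\eps>0$, $N=1$, $\Theta=\R$ and $f(\theta)=\theta^4$. If $P_0=0$ and $0<\theta_0<\sqrt{\gamma\eps/48}$, then $f(\theta_t)\to0$, but $f(\theta_t)\ge(\theta_0^{-2}+16t/\eps)^{-2}$.
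\item[(ii)] \emph{Smooth losses.} There are $f\in C_c^\infty(\R^{2\times1})$ and a bounded one-particle hard trajectory with $f(\theta_t)=\exp(-(1+o(1))\sqrt t)$.
\item[(iii)] \emph{Degenerate Gram matrix.} Let $\Theta=\cH=\R$, $R(m)=m$, and $F(\theta)=(\theta^2-1)^2$ on $[-2,2]$. For every random variable $T$ with values in $[0,\infty)$, there is a hard flow with $\theta_t\in[0,\sqrt2]$ such that $J(\rho_t)\to0$ and $J(\rho_t)\ge\mathbb P(T>t)$.
\end{itemize}
\end{proposition}

\section{Conclusion}

Under the PL inequality, the Muon probability flow converges exponentially at a rate that survives the limit $\eps\downarrow0$. On analytic losses, bounded finite-particle trajectories of the hard flow converge exponentially in value without that inequality, while those of the regularized flow need not. It remains open to bound the exponent explicitly in terms of the architecture, and to decide whether it can be chosen independently of $N$ without a Gram condition.

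\appendix
\section{Technical appendices}

Identities and inequalities involving time derivatives hold for almost every $t$.

\subsection{Proof of Proposition \ref{prop:kin}}

Let $r=|p|$. Put $u(r)=r/\sqrt{r^2+\eps^2}$ if $\eps>0$, and $u\equiv1$ if $\eps=0$. The function $u$ is nondecreasing, and $s_i(p)\le r$. Hence every singular value of $v$ is at most $u(r)$, and $|v|\le\sqrt q\,u(r)\le\sqrt q$. The formula
\[
\Psi_\eps(p)=\sum_i\frac{s_i(p)^2}{\sqrt{s_i(p)^2+\eps^2}+\eps}
\]
gives $\Psi_\eps\le d_\eps\le2\Psi_\eps$. Replacing $s_i(p)$ by $r$ in the denominators gives
\[
d_\eps(p)\ge r\,u(r)\ge\frac{r^2}{r+\eps},\qquad \Psi_\eps(p)\ge\sqrt{r^2+\eps^2}-\eps .
\]
So $r(r-d_\eps)\le\eps d_\eps$ and $r^2\le\Psi_\eps^2+2\eps\Psi_\eps$, which imply \eqref{eq:p}.

We have also shown that $|v||p|\le\sqrt q\,d_\eps(p)$, which is the first bound in \eqref{eq:cheb}. For the second, Chebyshev's association inequality for the nondecreasing functions $u(r)$ and $r$ gives
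\[
\E|V_t|\,\E|P_t|\le\sqrt q\;\E u(|P_t|)\,\E|P_t|\le\sqrt q\;\E\big[u(|P_t|)|P_t|\big]\le\sqrt q\,D_t .
\]

Finally, $t\mapsto\Psi_\eps(P_t)$ is locally absolutely continuous, because $\Psi_\eps$ is Lipschitz. The function $s\mapsto\Psi_\eps(P_s)-\ip{V_t}{P_s}$ is minimal at $s=t$. Therefore $\frac{\dd}{\dd t}\Psi_\eps(P_t)=\langle V_t,\dot P_t\rangle$ wherever both derivatives exist. On bounded time intervals the force is bounded, and $|P_t|\le|P_0|+\sup_{s\le t}|a_s|$. Fubini's theorem thus gives
\[
K_t'=\gamma\E\ip{V_t}{a_t}-\gamma D_t .
\]
The chain rule gives $\frac{\dd}{\dd t}J(\rho_t)=-\E\ip{a_t}{V_t}$, and \eqref{eq:diss} follows. \qed

\subsection{Proof of Theorem \ref{thm:PL}}

\paragraph{Step (i): the upper-gradient and curvature bounds follow from smoothness.}
Let $v$ be a bounded $\Theta$-valued random variable, and let $\tilde m=\E F(\theta_t+v)$. Then
\[
\|\tilde m-m_t\|\le M_D\E|v|,\qquad \|\tilde m-m_t-\E[DF(\theta_t)v]\|\le\tfrac12L_D\E|v|^2 .
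\]
Hence $J_\star\le R(\tilde m)\le R(m_t)+\E\ip{a_t}{v}+\frac L2\E|v|^2$. Taking $v=-a_t/L$ gives $A_t\le2LU_t$.

The paths of $a_t$ are Lipschitz, with
\begin{equation}\label{eq:adot}
|a_t|\le M,\qquad |\dot a_t|\le M_RL_D|V_t|+M_D^2L_R\,\E|V_t| .
\end{equation}
Put $C_t=\E\ip{a_t}{P_t}$. By \eqref{eq:cheb} and \eqref{eq:adot},
\[
C_t'=\gamma A_t-\gamma C_t+\E\ip{\dot a_t}{P_t}\ge\gamma A_t-\gamma C_t-\sqrt q\,LD_t .
\]

\paragraph{Step (ii): two bounds on $C_t$.}
By \eqref{eq:p}, the Cauchy--Schwarz inequality and $A_t\le2LU_t$,
\begin{align}
|C_t|&\le MD_t+\sqrt{\eps A_tD_t}\le(M+\eps/2)D_t+A_t/2,\label{eq:C1}\\
|C_t|&\le MK_t+\sqrt{2\eps A_tK_t}\le\big(M+\sqrt{\eps L/\gamma}\big)H_t.\label{eq:C2}
\end{align}
Set $\alpha=\gamma/(2\sqrt qL+2\gamma M+\gamma\eps)$ and $\cL_t=H_t-\alpha C_t$. Since $\sqrt{\eps L\gamma}\le L+\gamma\eps/4$, \eqref{eq:C2} gives $\frac12H_t\le\cL_t\le\frac32H_t$.

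\paragraph{Step (iii): decay.}
Let $c=\lambda\alpha$. Since $\lambda\le L$, we have $0<c\le\gamma/2$. By \eqref{eq:diss} and Step (i),
\[
\cL_t'+c\cL_t\le-(\gamma-\alpha\sqrt qL)D_t-\alpha\gamma A_t+cK_t+c\gamma U_t+\alpha(\gamma-c)C_t .
\]
Here $cK_t\le\alpha\sqrt qLD_t$, and the PL inequality gives $c\gamma U_t\le\alpha\gamma A_t/2$. Bound the last term by $\alpha\gamma|C_t|$ and use \eqref{eq:C1}. The terms in $A_t$ cancel, leaving
\[
\cL_t'+c\cL_t\le\big[-\gamma+\alpha(2\sqrt qL+\gamma M+\gamma\eps/2)\big]D_t\le0 .
\]
Thus $H_t\le2\cL_t\le2e^{-ct}\cL_0\le3e^{-ct}H_0$. \qed

\subsection{Proof of Proposition \ref{prop:euler}}

We write ``definable'' for globally subanalytic. Sets given by first-order formulas in definable sets and functions are definable. We use four published results.
\begin{itemize}
\item[(F1)] \emph{Finiteness principle} \citep[Theorem~1.1]{fs}. For each $n$ there is $c_n\ge1$ with the following property. Let $\Gamma$ assign a nonempty compact convex set $\Gamma(x)\subset\R^n$ to each point $x$ of a metric space. If the restriction of $\Gamma$ to every set of at most $2^n$ points has an $\ell$-Lipschitz selection, then $\Gamma$ has a $c_n\ell$-Lipschitz selection.
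\item[(F2)] \emph{Definable choice} \citep[Section~4]{vdm}. A definable family of nonempty sets has a definable selection.
\item[(F3)] \emph{Puiseux expansion} \citep{vdd}. A bounded definable map $u:(0,1)\to\R^m$ is given, for small $s>0$, by a convergent power series in $s^{1/p}$, for some integer $p\ge1$.
\end{itemize}
If this series is not zero, call its least exponent $r\ge0$ the \emph{order} of $u$. Termwise differentiation gives
\begin{equation}\label{eq:puiseux}
su'(s)\to0,\qquad su'(s)=r\,u(s)+o(|u(s)|)\qquad\text{as }s\downarrow0 .
\end{equation}
\begin{itemize}
\item[(F4)] \emph{Finitely many orders in a family} (\citealp[Proposition~5.2]{miller}; see also \citealp[Section~4]{vdm}). If $u:Z\times(0,1)\to\R^m$ is definable, there is a finite set $E\subset\R$ such that, for each $z\in Z$, either $u(z,s)=0$ for all small $s$, or $|u(z,s)|/s^r$ has a finite nonzero limit as $s\downarrow0$ for some $r\in E$.
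\end{itemize}

\paragraph{Step (i): the problem on $2^n$ points.}
Consider parameters $z=(w,c,B,\eta,l)$. Here $\eta>0$, $l\ge1$, and $B\subset\R^n$ is a closed ball, encoded by its center and radius, at every point of which $g(w,\cdot)$ is differentiable. Write $g_z=g(w,\cdot)-c$ and $k=2^n$.

Call a tuple $(x_1,\dots,x_k)\in B^k$, with repetitions allowed, \emph{solvable} if there are $v_1,\dots,v_k\in\R^n$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:solv}
|v_i|\le\eta,\qquad |v_i-v_j|\le l\,|x_i-x_j|,\qquad \ip{\nabla g_z(x_i)}{v_i}\in[1,l]\cdot g_z(x_i).
\end{equation}
Call $z$ \emph{bad} if, for every $s\in(0,1)$, there is an unsolvable tuple with $|g_z(x_i)|\le s$ for all $i$. All these conditions are first-order, so the set $Z$ of bad parameters is definable. We claim that the coordinate $l$ is bounded on $Z$.

By (F2), there are definable maps $x_i:Z\times(0,1)\to\R^n$ such that $(x_i(z,s))_{i\le k}$ is an unsolvable tuple in $B^k$ with $|g_z(x_i(z,s))|\le s$. Apply (F4) to the finitely many maps
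\[
(z,s)\mapsto g_z(x_i(z,s)),\qquad (z,s)\mapsto x_i(z,s)-x_j(z,s).
\]
We obtain a number $r_\star\ge1$ that bounds all their orders, for all $z\in Z$ at once. It depends only on $g$.

Suppose that some $z\in Z$ has $l>2r_\star$. Write $x_i(s)=x_i(z,s)$. These curves are bounded, so (F3) applies. For small $s$, define
\[
v_i(s)=2s\,x_i'(s).
\]
We check the three conditions in \eqref{eq:solv} for small $s$, using \eqref{eq:puiseux}.
\begin{itemize}
\item We have $v_i(s)\to0$, so $|v_i(s)|\le\eta$.
\item If $x_i-x_j$ vanishes near $0$, so does $v_i-v_j$. Otherwise it has an order $r_{ij}\in[0,r_\star]$, and $|v_i-v_j|=(2r_{ij}+o(1))|x_i-x_j|\le l|x_i-x_j|$.
\item By the chain rule, $\ip{\nabla g_z(x_i)}{v_i}=2s\frac{\dd}{\dd s}g_z(x_i(s))$. If $g_z(x_i(s))$ vanishes near $0$, the condition holds trivially. Otherwise its order $r_i$ lies in $[1,r_\star]$, because $|g_z(x_i(s))|\le s$. Then $\ip{\nabla g_z(x_i)}{v_i}=(2r_i+o(1))g_z(x_i)$, with $1<2r_i<l$.
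\end{itemize}
So the tuple $(x_i(s))_{i\le k}$ is solvable for small $s$, a contradiction. Consequently, no parameter with $l=\ell_1:=2r_\star+1$ is bad.

\paragraph{Step (ii): the problem on a ball.}
Let $z=(w,c,B,\eta,\ell_1)$ be a parameter. Since it is not bad, there is $\tau>0$ such that every tuple in $B\cap\{|g_z|\le\tau\}$ is solvable. On this set define
\[
\Gamma(x)=\big\{v\in\R^n:\ |v|\le\eta,\ \ip{\nabla g_z(x)}{v}\in[1,\ell_1]\cdot g_z(x)\big\}.
\]
These sets are compact and convex. Solvability shows that they are nonempty and satisfy the hypothesis of (F1). Hence $\Gamma$ has a $c_n\ell_1$-Lipschitz selection.

\paragraph{Step (iii): gluing.}
Cover $\cQ$ by the interiors of finitely many closed balls $B_j$, such that $f=g(w_j,\cdot)$ on a neighborhood of $B_j$. Let $(\chi_j)$ be a Lipschitz partition of unity on $\cQ$, with $\chi_j=0$ outside $B_j$. Choose $\eta'\in(0,\eta]$ with $\eta'\sum_j\Lip(\chi_j)\le1$.

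Apply Step (ii) on each $B_j$ with $\eta'$ in place of $\eta$. This gives fields $\zeta_j$ and widths $\tau_j$. Let $\tau=\min_j\tau_j$, and set $\zeta=\sum_j\chi_j\zeta_j$ on $\cQ\cap\{|f-c|\le\tau\}$, where $\chi_j\zeta_j=0$ outside $B_j$. By convexity, $|\zeta|\le\eta$ and $\ip{\nabla f}{\zeta}\in[1,\ell_1]\cdot(f-c)$. For $x,y$ in the domain of $\zeta$,
\begin{equation}\label{eq:glue}
|\chi_j(x)\zeta_j(x)-\chi_j(y)\zeta_j(y)|\le\min\{\chi_j(x),\chi_j(y)\}\Lip(\zeta_j)|x-y|+\sup|\zeta_j|\;|\chi_j(x)-\chi_j(y)| .
\end{equation}
Summing over $j$ gives $\Lip(\zeta)\le c_n\ell_1+1$. The proposition holds with $\ell=c_n\ell_1+1$. \qed

\subsection{The virial identity}

\begin{lemma}[Pairing a Lipschitz field with the momentum]\label{lem:virial}
Let Assumption~\ref{ass:tame} hold and let $\eps\ge0$. Put
\[
(c_1,c_2,c_3)=
\begin{cases}
(1,\ N\sqrt q,\ 0)&\text{in case (A)},\\[2pt]
\big(M_D/\nu,\ \sqrt q\,M_D^2/\nu,\ \sqrt q\,L_D(\nu^{-1}+2M_D^2\nu^{-2})\big)&\text{in case (B)}.
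\end{cases}
\]
Let $\zeta$ be a vector field on a set containing $\{x_t:t\ge t_0\}$, with $|\zeta|\le\eta$ and $\Lip(\zeta)\le\ell$. Then there is a locally Lipschitz function $C_t$ on $[t_0,\infty)$ such that
\[
|C_t|\le c_1\eta\,\E|P_t|,\qquad C_t'+\gamma C_t\ge\gamma\ip{\nabla f(x_t)}{\zeta(x_t)}-(c_2\ell+c_3\eta)D_t .
\]
\end{lemma}

\begin{proof}
We take $C_t=\E\ip{\xi_t}{P_t}$ for a $\Theta$-valued process $\xi_t$ with bounded, uniformly Lipschitz paths. By \eqref{eq:flow},
\[
C_t'+\gamma C_t=\gamma\E\ip{\xi_t}{a_t}+\E\langle\dot\xi_t,P_t\rangle .
\]

In case (A), let $\xi_{i,t}$ be the $i$th component of $\zeta(x_t)\in\Theta^N$. Since $a_i=N\nabla_{\theta_i}f$, we have $\E\ip{\xi_t}{a_t}=\ip{\nabla f(x_t)}{\zeta(x_t)}$. Also $|\xi_{i,t}|\le\eta$ and $|\dot\xi_{i,t}|\le\ell|\dot x_t|\le\ell N\E|V_t|$.

In case (B), let $\xi_t=DF(\theta_t)^*G_t^{-1}\zeta(m_t)$. Then $|\xi_t|\le M_D\eta/\nu$, and
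\[
\E\ip{\xi_t}{a_t}=\ip{G_t^{-1}\zeta(m_t)}{G_t\nabla R(m_t)}=\ip{\nabla f(x_t)}{\zeta(x_t)} .
\]
Since $|\dot m_t|\le M_D\E|V_t|$ and $\|\dot G_t\|\le2M_DL_D\E|V_t|$, the product rule gives
\[
|\dot\xi_t|\le\frac{L_D\eta}{\nu}|V_t|+\Big(\frac{2M_D^2L_D\eta}{\nu^2}+\frac{M_D^2\ell}{\nu}\Big)\E|V_t| .
\]

In both cases, \eqref{eq:cheb} gives $|\E\langle\dot\xi_t,P_t\rangle|\le(c_2\ell+c_3\eta)D_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Since $\eps=0$, we have $D_t=K_t$ and $\E|P_t|\le K_t$.

\paragraph{Step (i): the limiting level.}
The force $a_t$ is bounded and Lipschitz in $t$ on $[0,\infty)$, with deterministic constants. In case (A) this follows from the compactness of $\cQ$ and $|V_t|\le\sqrt q$. In case (B) it follows from \eqref{eq:adot}. Since $|P_t|\le|P_0|+\sup_s|a_s|$, the quantity $\E|\dot P_t|$ is bounded. So $K$ is Lipschitz on $[0,\infty)$.

As $f$ is bounded on $\cQ$, \eqref{eq:diss} shows that $K_t+\gamma f(x_t)$ converges and that $\int_0^\infty K_t\dd t<\infty$. A Lipschitz integrable function tends to zero. Therefore $K_t\to0$, and $f(x_t)$ has a limit $J_\infty$. Put $U_t=f(x_t)-J_\infty$, which may be negative, and
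\begin{equation}\label{eq:tail}
H_t=K_t+\gamma U_t=\gamma\int_t^\infty K_s\dd s\ge0 .
\end{equation}

\paragraph{Step (ii): the virial inequality.}
Let $\ell=\ell(g)$, and choose $\eta>0$ with $\gamma c_1\eta\le1$ and $c_3\eta\le1$. Apply Proposition~\ref{prop:euler} with $c=J_\infty$. For all $t$ beyond some $t_0$, the point $x_t$ lies in the domain of $\zeta$.

If $U_t\ge0$, then \eqref{eq:euler} gives $\gamma\ip{\nabla f(x_t)}{\zeta(x_t)}\ge\gamma U_t$. If $U_t<0$, then $\gamma U_t\ge-K_t$ by \eqref{eq:tail}, and \eqref{eq:euler} gives
\[
\gamma\ip{\nabla f(x_t)}{\zeta(x_t)}\ge\ell\gamma U_t\ge\gamma U_t-(\ell-1)K_t .
\]
Put $b=(1+c_2)\ell+1$. In both cases, Lemma~\ref{lem:virial} gives, for $t\ge t_0$,
\[
|C_t|\le K_t/\gamma,\qquad C_t'+\gamma C_t\ge H_t-bK_t .
\]

\paragraph{Step (iii): decay of the energy.}
Let $\alpha=\gamma/(b+1)$ and $\cL_t=H_t-\alpha C_t$. Then
\[
\cL_t'+\alpha\cL_t\le-(\gamma-\alpha b)K_t+\alpha(\gamma-\alpha)C_t\le-(\gamma-\alpha b-\alpha)K_t=0 .
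\]
Hence $\cL_t\le c'e^{-\alpha t}$ for $t\ge t_0$, with some $c'\ge0$. Because $U_t$ may be negative, $\cL_t$ need not be comparable to $H_t$. Instead we use $K_t=-H_t'/\gamma$ to write
\[
H_t\le\cL_t+\frac\alpha\gamma K_t\le c'e^{-\alpha t}-\frac{\alpha}{\gamma^2}H_t' .
\]
With $\beta=\gamma^2/\alpha>\alpha$, this reads $(e^{\beta t}H_t)'\le\beta c'e^{(\beta-\alpha)t}$. Integration gives $H_t=O(e^{-\alpha t})$.

\paragraph{Step (iv): momentum, loss and force.}
Since $K$ is nonnegative and Lipschitz, $K_t^2\le2\Lip(K)\int_t^\infty K_s\dd s$. By \eqref{eq:tail}, it follows that $K_t=O(e^{-\alpha t/2})$ and $|U_t|\le(H_t+K_t)/\gamma=O(e^{-\alpha t/2})$.

For $0<\delta\le1$, the momentum equation gives
\[
\int_t^{t+\delta}a_s\dd s=\frac{P_{t+\delta}-P_t}{\gamma}+\int_t^{t+\delta}P_s\dd s .
\]
As $a$ is Lipschitz in time, $\E|a_t|=O(\delta+e^{-\alpha t/2}/\delta)$. Take $\delta=e^{-\alpha t/4}$. Since $a$ is bounded, we obtain $A_t=O(e^{-\alpha t/4})$.

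Finally, $A_t=N|\nabla f(x_t)|^2$ in case (A), and $A_t\ge\nu|\nabla f(x_t)|^2$ in case (B). So every limit point of $x_t$ is a critical point of $f$ with value $J_\infty$. The theorem holds with
\[
\kappa=\frac{1}{4\big((1+c_2)\,\ell(g)+2\big)},
\]
which has the stated dependence. \qed

\subsection{Proof of Theorem \ref{thm:global}}

\paragraph{A field on all of $\cQ$.}
Proposition~\ref{prop:euler} with $c=f_\star$ gives $\tau>0$ and a bounded Lipschitz field $\zeta_1$ with $\ip{\nabla f}{\zeta_1}\ge f-f_\star$ on $\cQ\cap\{f\le f_\star+\tau\}$. On the compact set $\cQ\cap\{f\ge f_\star+\tau/2\}$, the field $2(f-f_\star)\nabla f/|\nabla f|^2$ is continuous. A sufficiently close polynomial approximation $\zeta_2$ satisfies $\ip{\nabla f}{\zeta_2}\ge f-f_\star$ there.

Let $\chi:\cQ\to[0,1]$ be Lipschitz, equal to $1$ where $f\le f_\star+\tau/2$ and to $0$ where $f\ge f_\star+\tau$. By \eqref{eq:glue}, the field $\zeta=\chi\zeta_1+(1-\chi)\zeta_2$ is Lipschitz, and
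\[
\ip{\nabla f}{\zeta}\ge f-f_\star\quad\text{on }\cQ .
\]
Let $\eta_0,\ell_0>0$ bound $|\zeta|$ and $\Lip(\zeta)$. Set $\eta=c_1\eta_0$ and $b=1+c_2\ell_0+c_3\eta_0$.

\paragraph{Proof of (i).}
Lemma~\ref{lem:virial}, \eqref{eq:p}, Jensen's inequality and $K_t\le\min\{D_t,H_t\}$ give
\[
C_t'+\gamma C_t\ge H_t-bD_t,\qquad |C_t|\le\eta\big(D_t+\sqrt{\eps D_t}\big),\qquad |C_t|\le\eta\big(H_t+\sqrt{2\eps H_t}\big).
\]
Let $\cL_t=H_t-\alpha C_t$. Since $\alpha(b+\gamma\eta)\le\gamma/8$,
\[
\cL_t'+\alpha\cL_t\le-(\gamma-\alpha b)D_t+\alpha\gamma|C_t|\le-\frac\gamma2D_t+\alpha\gamma\eta\sqrt{\eps D_t}\le\frac12\gamma\alpha^2\eta^2\eps .
\]
Thus $\cL_t\le e^{-\alpha t}\cL_0+\frac12\gamma\alpha\eta^2\eps$. Also $\alpha\eta\le1/8$, so Young's inequality gives $\alpha|C_t|\le\frac12H_t+2\alpha^2\eta^2\eps$. Using this at times $0$ and $t$, we obtain
\[
H_t\le3H_0e^{-\alpha t}+8\alpha^2\eta^2\eps+\gamma\alpha\eta^2\eps .
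\]
The claim follows because $8\alpha\le\gamma$.

\paragraph{Proof of (ii).}
Here $\E$ is the average over particles. The constants in $O(\cdot)$ depend only on the fixed data and on $\gamma$. Write $V=\Orth(P^{k+1})$, $a^k=a(x^k)$ and $U_k=f(x^k)-f_\star$. Since $\ip{V}{P^k}\le\Psi_0(P^k)$, and $\nabla f$ is Lipschitz on the convex hull of $\cQ$,
\begin{align*}
K_{k+1}&=\E\langle V,P^{k+1}\rangle\le(1-\gamma h)K_k+\gamma h\,\E\langle V,a^k\rangle,\\
U_{k+1}&\le U_k-h\,\E\langle V,a^k\rangle+O(h^2).
\end{align*}
Hence $K_{k+1}\le K_k+O(h)$ and $H_{k+1}\le H_k-\gamma hK_k+O(h^2)$.

Let $\xi^k_i$ be the $i$th component of $\zeta(x^k)$, and let $C_k=\E\langle\xi^k,P^k\rangle$. Then $|C_k|\le\eta K_k$ and $|\xi^{k+1}_i-\xi^k_i|\le\ell_0N\sqrt q\,h=(b-1)h$. Therefore
\[
C_{k+1}\ge\E\langle\xi^k,P^{k+1}\rangle-(b-1)hK_{k+1}\ge(1-\gamma h)C_k+h(H_k-bK_k)-O(h^2).
\]
For $\cL_k=H_k-\alpha_0C_k$, these estimates give
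\[
\cL_{k+1}\le(1-\alpha_0h)\cL_k+h\big[\alpha_0(\gamma-\alpha_0)C_k-(\gamma-\alpha_0b)K_k\big]+O(h^2).
\]
The bracket is nonpositive, so $\cL_k\le(1-\alpha_0h)^k\cL_0+O(h)$. Since $\frac78H_k\le\cL_k\le\frac98H_k$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:moe}}

Collect the training inputs, the one-hot labels and $\varrho$ in a real vector $y$. Then $J_N(x;y)$ is elementary in $(x,y)$, and its sequence of operations is determined by the architecture and $S$. In particular it is real-analytic. We construct one globally subanalytic $g$ on which $J_N(\cdot\,;y)$ is modelled, for every $y$ and over every compact set.

Let $\exp_0$ equal $\exp$ on $[-1,1]$, let $\log_0$ equal $\log$ on $[1/2,2]$, and let both vanish elsewhere. Extend division by $z/0=0$. These three operations are globally subanalytic. For the $j$th occurrence of $\exp$ or $\log$ in the computation, introduce real parameters $u_j,v_j$, and replace that occurrence by
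\[
z\mapsto v_j\exp_0(z-u_j)\qquad\text{or}\qquad z\mapsto v_j+\log_0(z/u_j),
\]
respectively. The modified computation defines a function $g(w,x)$, where $w=(y,(u_j,v_j)_j)$. It is a composition of globally subanalytic functions, so it is globally subanalytic.

Given $y$ and a point $x_0$, let $u_j$ and $v_j$ be the input and the output of the $j$th occurrence in the original computation at $(x_0,y)$. We have $e^z=v_j\exp_0(z-u_j)$, respectively $\log z=v_j+\log_0(z/u_j)$, for $z$ near $u_j$. By continuity and induction along the computation, $g(w,x)=J_N(x;y)$ for all $x$ near $x_0$.

Theorem~\ref{thm:main}, case (A), now applies to every trajectory with bounded parameters, with $\kappa=\kappa(g,q,N)$. If $\varrho>0$, then $J_N$ is coercive, because cross-entropy is nonnegative. By \eqref{eq:diss}, $J_N(x_t)\le J_N(x_0)+K_0/\gamma$, so $x_t$ is bounded. \qed

\subsection{Proof of Proposition \ref{prop:exact}}

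The function $f$ is coercive, so the trajectory is bounded. By Euler's identity, the origin is the only critical point. Theorem~\ref{thm:global}, applied on a large ball, shows that $H_t$ decays exponentially, and hence so does $|\theta_t|$. Also $H_t'\ge-\gamma H_t$, so $H_t>0$ for all $t$.

Let $C_t=\ip{\theta_t}{P_t}/k$. Then $|C_t|\le|\theta_t|H_t/k$, and Euler's identity gives
\[
C_t'+\gamma C_t=\gamma f(\theta_t)-\frac{K_t}{k}=H_t-\frac{k+1}{k}K_t .
\]
With $\alpha=\gamma k/(k+1)$ and $\cL_t=H_t-\alpha C_t$, we get $\cL_t'+\alpha\cL_t=\alpha(\gamma-\alpha)C_t$. Since $\cL_t/H_t\to1$, it follows that $(\log\cL_t)'=-\alpha+O(|\theta_t|)$ for large $t$. The error term is integrable. So $e^{\alpha t}\cL_t$, and with it $e^{\alpha t}H_t$, has a positive finite limit. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

\paragraph{Proof of (i).}
Convergence to $0$ follows from Theorem~\ref{thm:global}. Consider the region
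\[
\{(\theta,P):\ 0<\theta\le\theta_0,\ 0\le P\le8\theta^3\}.
\]
In it we have $-8\theta^3/\eps\le\dot\theta\le0$. On the boundary $P=0$ we have $\dot P>0$. On the boundary $P=8\theta^3$,
\[
\frac{\dd}{\dd t}(P-8\theta^3)\le-4\gamma\theta^3+\frac{192\,\theta^5}{\eps}<0 .
\]
The region is therefore forward invariant, and $\theta_t^{-2}\le\theta_0^{-2}+16t/\eps$.

\paragraph{Proof of (ii).}
We adapt the classical spiral construction for smooth gradient systems: we prescribe the trajectory and then fit a loss to it. On $\R^{2\times1}$, $\Orth(P)=P/|P|$ for $P\neq0$.

Let $e(\varphi)=(\cos\varphi,\sin\varphi)^\top$. Let $\theta_t$ be the arclength parametrization of the spiral $(1+1/\varphi)e(\varphi)$, $\varphi>10$, with $t=0$ at $\varphi=11$. Then $\dd t/\dd\varphi=((1+1/\varphi)^2+\varphi^{-4})^{1/2}$, so $\varphi(t)\sim t$. Define
\[
k(t)=e^{-\sqrt{\varphi(t)}},\qquad P_t=-k(t)\dot\theta_t,\qquad a_t=P_t+\frac{\dot P_t}{\gamma},\qquad u(t)=\int_t^\infty k(s)\dd s-\frac{k(t)}{\gamma}.
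\]
Since $|\dot\theta_t|=1$, we have $\langle a_t,\dot\theta_t\rangle=-k-k'/\gamma=u'(t)$.

The map $(\varphi,s)\mapsto(1+1/\varphi+s)e(\varphi)$ is a smooth embedding of the strip $\{\varphi>10,\ |s|<\varphi^{-2}\}$. Indeed, consecutive turns of the spiral are at radial distance $2\pi/(\varphi(\varphi+2\pi))>2\varphi^{-2}$. Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Take a smooth $\chi_0$ that vanishes near $10$ and equals $1$ on $[10.5,\infty)$. On the image of the strip, set
\[
f=\chi_0(\varphi)\,\chi(\varphi^2s)\,\big(u(t)+s\ip{a_t}{e(\varphi)}\big),\qquad t=t(\varphi),
\]
and set $f=0$ elsewhere.

This function has compact support and is smooth off the unit circle. On the image of the strip, each of its partial derivatives is $O(\varphi^je^{-\sqrt\varphi})$ for some $j$, while the distance to the unit circle is comparable to $1/\varphi$. All derivatives therefore vanish to infinite order at the circle, and $f\in C_c^\infty$.

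For $t\ge0$, the derivatives of $f$ at $\theta_t$ in the independent directions $\dot\theta_t$ and $e(\varphi)$ are $\langle a_t,\dot\theta_t\rangle$ and $\ip{a_t}{e(\varphi)}$. So $\nabla f(\theta_t)=a_t$, and $(\theta_t,P_t)$ solves \eqref{eq:flow} with $\eps=0$. Finally, $f(\theta_t)=u(t)\sim2\sqrt{\varphi(t)}\,e^{-\sqrt{\varphi(t)}}$.

\paragraph{Proof of (iii).}
Extend $F$ outside $[-2,2]$ so that Assumption~\ref{ass:smooth} holds. The force is $F'(\theta)$, so the particles do not interact. Since $F'<0$ on $(0,1)$, the formulas
\[
\vartheta(t)=t,\qquad p(t)=\gamma\int_0^te^{-\gamma(t-s)}F'(s)\dd s
\]
define a hard trajectory on $[0,1]$ that starts at $(0,0)$, with $p(t)<0$ for $t>0$. The inclusion is upper semicontinuous, with compact convex values and linear growth, so the trajectory extends to $[0,\infty)$ \citep{filippov}.

By \eqref{eq:diss}, the energy $|p|+\gamma F(\vartheta)$ is nonincreasing, and at $t=1$ it is smaller than $\gamma F(0)=\gamma$. Hence, for $t\ge1$, $\vartheta$ stays in a compact subinterval of $(0,\sqrt2)$. The only critical point of $F$ there is $1$, so $F(\vartheta(t))\to0$ by Theorem~\ref{thm:main}.

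The point $(0,0)$ is also a stationary solution. Therefore $(\theta_t,P_t)=(\vartheta,p)(\max\{t-T,0\})$ is a hard flow. Dominated convergence gives $J(\rho_t)=\E F(\theta_t)\to0$. On the other hand, $F(\theta_t)\ge0$ and $F(0)=1$, so $J(\rho_t)\ge\mathbb P(T>t)$. \qed

\end{document}
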